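\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\boldsymbol{\mathsf{#1}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PUC}{\mathcal{Y}}
\newcommand{\VN}{{\V{N}}}
\newcommand{\ZN}{\mathbb{Z}_{\VN}}
\newcommand{\CN}{\mathbb{C}^{d\times\VN}}
\newcommand{\MI}{\M{I}}
\newcommand{\MB}{\M{B}}
\newcommand{\ML}{\M{L}}
\newcommand{\MP}{\M{P}}
\newcommand{\MF}{\M{F}}
\newcommand{\MG}{\hat{\M{\Gamma}}}
\newcommand{\ee}[1]{\M{e}_{(#1)}}
\newcommand{\rr}[1]{\M{r}_{(#1)}}
\newcommand{\pp}[1]{\M{p}_{(#1)}}
\newcommand{\g}[1]{\M{g}_{(#1)}}
\newcommand{\s}[1]{\M{s}_{(#1)}}

\begin{document}

\title{A Direct Analysis of Conjugate Gradients in Fast Fourier Transform
Based Homogenization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note concerns a theorem of Vond\v{r}ejc, Zeman and Marek on the
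non-symmetric linear system of Moulinec-Suquet homogenization. For a symmetric
positive-definite conductivity, a reference medium $\lambda\V{I}$ with
$\lambda>0$, and a curl-free initial field with the prescribed mean, the
Conjugate Gradient method in exact arithmetic solves the system, and its
iterates do not depend on $\lambda$. We prove both claims from one explicit
recurrence in which $\lambda$ does not occur. The proof holds on odd and even
grids. It uses no Krylov subspaces, no minimization principle and no
convergence theorem for Conjugate Gradients.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Microstructures of heterogeneous materials are commonly available as digital
images, and it is natural to compute their overall properties directly on the
image grid. The scheme of Moulinec and Suquet~\cite{MS} does so by a
fixed-point iteration for the Lippmann-Schwinger equation, with the
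convolution evaluated by the Fast Fourier Transform. Zeman et al.~\cite{ZVNM}
observed that the underlying linear system, although not symmetric, can be
passed to the Conjugate Gradient~(CG) method, and that the reference medium
then has no influence on the convergence. The explanation is due to
Vond\v{r}ejc, Zeman and Marek~\cite[Proposition~1]{VZM11}. They introduce a
projection onto curl-free fields, decompose the solution, characterize it as a
constrained minimizer, show that the Krylov subspaces respect the constraint,
and appeal to the theory of CG. The later proof in~\cite[Lemma~13]{VZM14},
also used in~\cite{VZM15,MVZ}, rests on the theorem that CG is an orthogonal
projection method on Krylov subspaces~\cite[Section~6.7]{Saad}. Both arguments
thus leave the analysis of the iteration itself to the general theory.

Here we show that this detour is unnecessary. After recalling the system in
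Section~\ref{sec:setting}, we normalize the search directions in
Section~\ref{sec:solution} so that the reference medium cancels from the
iteration. In the same normalization, the scalar products that govern
termination are all equal to $0$ or $1$, and one identity, used twice,
completes the proof. Section~\ref{sec:example} contains a small example and
Section~\ref{sec:conclusions} a summary.

Two ingredients are borrowed, and both are proved again below. The projection
and the formula for the residual come from~\cite{VZM11}. The expression of a
search direction as a weighted sum of residuals, and termination through
orthogonality of residuals, go back to Hestenes and Stiefel~\cite{HS};
Lemma~\ref{lem:orthogonality} is a condensed form of their induction. Ek and
Forsgren~\cite{EF} use the same relations in the opposite direction, to derive
CG for symmetric systems from a minimization principle. Our contribution is
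the resulting short proof for the non-symmetric system.

As for notation, vectors and tensors in $d$ dimensions are written as $\V{a}$
and $\V{A}$, and their counterparts on the grid as $\M{a}$ and $\M{A}$. For
$\VN=(N_1,\ldots,N_d)$ we put $|\VN|=N_1\cdots N_d$ and
\[
\ZN=\Bigl\{\V{k}\in\mathbb{Z}^d:
-\frac{N_\alpha}{2}<k_\alpha\le\frac{N_\alpha}{2},\ \alpha=1,\ldots,d\Bigr\}.
\]
The space $\CN$ of $\mathbb{C}^d$-valued functions on $\ZN$ carries the
standard scalar product $(\M{u},\M{v})=\M{v}^*\M{u}$ and the norm
$\|\M{u}\|=(\M{u},\M{u})^{1/2}$.

\section{Problem setting}\label{sec:setting}

Let $\PUC=\prod_{\alpha=1}^d(-Y_\alpha,Y_\alpha)$ be the periodic cell of a
conductor whose conductivity $\V{L}(\V{x})\in\mathbb{R}^{d\times d}$ is
symmetric and positive-definite at each point.\footnote{Symmetry is used
tacitly in~\cite{VZM11} and is assumed explicitly in~\cite{VZM14}.}
One seeks a periodic electric field $\V{e}$ with a given mean
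$\V{e}^0\in\mathbb{R}^d$ such that $\nabla\times\V{e}=\V{0}$ and
$\nabla\cdot(\V{L}\V{e})=0$. As in the theorem of~\cite{VZM11}, the reference
medium is $\lambda\V{I}$ with $\lambda>0$. The Lippmann-Schwinger form of the
problem is then
\begin{equation}\label{eq:LS}
\V{e}+\V{\Gamma}*\bigl((\V{L}-\lambda\V{I})\V{e}\bigr)=\V{e}^0,
\end{equation}
where the convolution acts on Fourier coefficients through
\begin{equation}\label{eq:Gamma}
\hat{\V{\Gamma}}(\V{0})=\V{0},\qquad
\hat{\V{\Gamma}}(\V{k})=\frac{\V{\xi}\otimes\V{\xi}}{\lambda\,\V{\xi}\cdot\V{\xi}}
\quad\text{for }\V{k}\neq\V{0},\qquad
\V{\xi}=\Bigl(\frac{k_\alpha}{Y_\alpha}\Bigr)_{\alpha=1}^d .
\end{equation}

\subsection{Discretization by trigonometric collocation}

Collocation of~\eqref{eq:LS} on a regular grid with nodes indexed by $\ZN$
gives the system studied in~\cite{ZVNM,VZM11},
\begin{equation}\label{eq:system}
(\MI+\MB)\M{e}=\M{e}^0,\qquad \MB=\MF^{-1}\MG\MF(\ML-\lambda\MI).
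\end{equation}
The vector $\M{e}^0$ equals $\V{e}^0$ at every node. The matrices $\ML$ and
$\MG$ are block-diagonal, their blocks being the nodal conductivities and the
tensors $\hat{\V{\Gamma}}(\V{k})$, $\V{k}\in\ZN$, respectively. In particular,
$\ML$ is Hermitian and positive-definite. Finally, $\MF$ is the componentwise
Discrete Fourier Transform. Its normalization cancels in $\MB$, so we take the
unitary one, with blocks
\[
\MF^{\V{k}\V{m}}=|\VN|^{-1/2}
\exp\Bigl(-2\pi\mathrm{i}\sum_{\alpha=1}^d\frac{k_\alpha m_\alpha}{N_\alpha}\Bigr)\V{I},
\qquad \V{k},\V{m}\in\ZN .
\]

By the CG method for~\eqref{eq:system} we mean the standard algorithm, applied
without modification. Write $\rr{m}=\M{e}^0-(\MI+\MB)\ee{m}$ for the residual
of the $m$-th iterate; the usual recursive update of the residual gives the
same vector. Starting from $\ee{0}$ and $\pp{0}=\rr{0}$, the method stops if
$\rr{m}=\M{0}$, and otherwise sets
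\begin{align}
\ee{m+1}&=\ee{m}
+\frac{\|\rr{m}\|^2}{\bigl((\MI+\MB)\pp{m},\pp{m}\bigr)}\,\pp{m},
\label{eq:cg_e}\\
\pp{m+1}&=\rr{m+1}+\frac{\|\rr{m+1}\|^2}{\|\rr{m}\|^2}\,\pp{m}.
\label{eq:cg_p}
\end{align}

\section{Solution by Conjugate Gradients}\label{sec:solution}

We first isolate the role of $\lambda$ in~\eqref{eq:system}. Then we write
down a recurrence free of $\lambda$, show that it terminates, and check that
it is the CG method.

\begin{definition}\label{def:P}
Let $\MP=\lambda\MF^{-1}\MG\MF$, and let $\cE=\MP\,\CN$ be its range, the
space of discrete curl-free fields with zero mean.
\end{definition}

\begin{lemma}\label{lem:P}
The matrix $\MP$ is an orthogonal projection of rank $|\VN|-1$ that does not
depend on $\lambda$. For $\M{e}\in\M{e}^0+\cE$ and $\M{v}\in\cE$,
\begin{equation}\label{eq:identities}
\M{e}^0-(\MI+\MB)\M{e}=-\lambda^{-1}\MP\ML\M{e},\qquad
\bigl((\MI+\MB)\M{v},\M{v}\bigr)=\lambda^{-1}(\ML\M{v},\M{v}).
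\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:Gamma}, the block $\lambda\hat{\V{\Gamma}}(\V{k})$ is zero for
$\V{k}=\V{0}$ and is the orthogonal projection onto the line through $\V{\xi}$
otherwise. As $\MF$ is unitary, this gives the first claim. The transform of
the constant $\M{e}^0$ is supported at $\V{k}=\V{0}$, so $\MP\M{e}^0=\M{0}$.
Hence $(\MI-\MP)\M{e}=\M{e}^0$, while $\MP\M{v}=\M{v}$, and both identities
are read off from
\[
\MI+\MB=(\MI-\MP)+\lambda^{-1}\MP\ML .
\]
\qed
\end{proof}

\begin{remark}
If all $N_\alpha$ are odd, then $\ZN=-\ZN$ and $\MP$ is real, so a real
initial vector produces real iterates. On even grids $\MP$ need not be real:
for $\VN=(4,4)$, the frequencies $(2,1)$ and $(2,-1)$ are opposite modulo $4$
but carry different blocks. Working over $\mathbb{C}$ covers both cases, and
$\cE$ contains the space $\MP\,\mathbb{R}^{d\times\VN}$ used in~\cite{VZM11}.
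\end{remark}

\begin{lemma}\label{lem:orthogonality}
Starting from any $\ee{0}\in\CN$, put $\g{m}=-\MP\ML\ee{m}$ and, as long as
$\g{m}\neq\M{0}$,
\begin{equation}\label{eq:recurrence}
\s{m}=\sum_{j=0}^m\frac{\g{j}}{\|\g{j}\|^2},\qquad
\ee{m+1}=\ee{m}+\frac{\s{m}}{(\ML\s{m},\s{m})}.
\end{equation}
Then all denominators are positive, and $\g{M}=\M{0}$ for some
$M\le|\VN|-1$.
\end{lemma}

\begin{proof}
The vectors $\g{j}$ and $\s{j}$ lie in $\cE$, which has dimension $|\VN|-1$.
It therefore suffices to show that each step is well defined and that the
$\g{j}$ are mutually orthogonal. Suppose that $\g{0},\ldots,\g{m}$ are
non-zero and mutually orthogonal, and let $0\le i,j\le m$. By the definition
of $\s{j}$,
\begin{equation}\label{eq:zero_one}
(\g{i},\s{j})=
\begin{cases}
1,& i\le j,\\
0,& i>j.
\end{cases}
\end{equation}
In particular $\s{i}\neq\M{0}$, so $(\ML\s{i},\s{i})>0$ and $\ee{m+1}$ is
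defined. Applying $\MP\ML$ to $\ee{i+1}-\ee{i}$ and taking the scalar product
with $\s{j}=\MP\s{j}$ gives
\begin{equation}\label{eq:key}
(\g{i},\s{j})-(\g{i+1},\s{j})=\frac{(\ML\s{i},\s{j})}{(\ML\s{i},\s{i})}.
\end{equation}
First take $i<j=m$. The left side is $1-1$, so $(\ML\s{i},\s{m})=0$ for all
$i<m$. Now take $i=m$. Since $\ML$ is Hermitian, the right side equals
$\delta_{mj}$, and so does $(\g{m},\s{j})$. Thus $\g{m+1}$ is orthogonal to
$\s{0},\ldots,\s{m}$, and hence to $\g{0},\ldots,\g{m}$, which have the same
span. \qed
\end{proof}

We can now prove the theorem of Vond\v{r}ejc, Zeman and Marek.

\begin{proposition}\label{prop:main}
Let the nodal conductivities be symmetric and positive-definite, let
$\lambda>0$, and let $\ee{0}=\M{e}^0+\widetilde{\M{e}}$ with
$\widetilde{\M{e}}\in\cE$. In exact arithmetic, the CG
method~\eqref{eq:cg_e}--\eqref{eq:cg_p} does not break down, and it reaches
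the unique solution of~\eqref{eq:system} in at most $|\VN|-1$ steps. Its
iterates are those of~\eqref{eq:recurrence}, and so do not depend on
$\lambda$.
\end{proposition}

\begin{proof}
The iterates of~\eqref{eq:recurrence} stay in $\M{e}^0+\cE$, so
by~\eqref{eq:identities} their residuals are $\g{j}/\lambda$. These are
non-zero for $j<M$ and zero for $j=M$. Suppose that CG has reproduced
$\ee{0},\ldots,\ee{m}$, where $m<M$. After division by the squared norm of the
new residual, the update~\eqref{eq:cg_p} telescopes to
\[
\frac{\pp{m}}{\|\rr{m}\|^2}=\sum_{j=0}^m\frac{\rr{j}}{\|\rr{j}\|^2}
=\lambda\s{m}.
\]
By the second identity in~\eqref{eq:identities}, the increment
in~\eqref{eq:cg_e} is therefore well defined and equals
\[
\frac{\lambda\s{m}}{\lambda^2\bigl((\MI+\MB)\s{m},\s{m}\bigr)}
=\frac{\s{m}}{(\ML\s{m},\s{m})}.
\]
So CG reproduces $\ee{m+1}$ as well, and it stops at the solution $\ee{M}$.

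For uniqueness, let $(\MI+\MB)\M{v}=\M{0}$. Then $\M{v}=-\MB\M{v}\in\cE$,
so~\eqref{eq:identities} gives $(\ML\M{v},\M{v})=0$ and $\M{v}=\M{0}$. \qed
\end{proof}

\begin{remark}\label{rem:pores}
Apart from uniqueness, Proposition~\ref{prop:main} remains true for symmetric
positive-semidefinite conductivities, such as those of porous media. The only
other use of definiteness was to obtain $(\ML\s{i},\s{i})>0$. But
\eqref{eq:zero_one} gives $1=(\g{i},\s{i})=-(\ee{i},\ML\s{i})$, so
$\ML\s{i}\neq\M{0}$, which suffices when $\ML$ is positive-semidefinite.
Convergence rates are not part of the proposition, here or in~\cite{VZM11};
see~\cite{MVZ} for the definite case and~\cite{Schneider} for solvers applied
to porous media.
\end{remark}

\section{Numerical example}\label{sec:example}

The following illustration can be checked by hand. Take $d=1$, three nodes,
$\ML=\operatorname{diag}(1,2,3)$ and $\ee{0}=\M{e}^0=(1,1,1)$. Then $\MP$
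subtracts the mean. The system matrix varies with $\lambda$ and is not
symmetric; for $\lambda=1$ it is
\[
\MI+\MB=\frac13
\begin{pmatrix}
3&-1&-2\\
0&5&-2\\
0&-1&7
\end{pmatrix}.
\]
The recurrence~\eqref{eq:recurrence} runs as follows:
\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{6pt}
\begin{array}{c|cccc}
m&\ee{m}&\g{m}&\s{m}&(\ML\s{m},\s{m})\\ \hline
0&(1,1,1)&(1,0,-1)&\frac12(1,0,-1)&1\\
1&\frac12(3,2,1)&\frac16(1,-2,1)&\frac12(3,-4,1)&11\\
2&\frac1{11}(18,9,6)&(0,0,0)&&
\end{array}
\]
The step lengths in~\eqref{eq:cg_e} are $\lambda/2$ and $6\lambda/11$, and
they lead to these same iterates for every $\lambda>0$. After $|\VN|-1=2$
steps the current $\ML\ee{2}$ is constant and equals $18/11$, the harmonic
mean of the conductivities.

\section{Conclusions}\label{sec:conclusions}

We have given a self-contained proof of the theorem of~\cite{VZM11}, for
symmetric positive-definite conductivities, a scalar reference medium and
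initial vectors in $\M{e}^0+\cE$. The simplification lies in two places:

\begin{enumerate}
\item Independence of the reference medium is read off from the explicit
formula~\eqref{eq:recurrence}. There is no need to introduce Krylov subspaces
or to know that they determine the iterates.

\item Convergence follows from the identity~\eqref{eq:key}, by an induction
whose only hypothesis is orthogonality of the residuals. This replaces the
decomposition of the solution, its variational characterization and the
general theory of CG. The solution is constructed along the way, so its
existence need not be known in advance.
\end{enumerate}
All statements concern exact arithmetic. Round-off errors, which can move the
iterates out of $\M{e}^0+\cE$, are not treated here.

\begin{thebibliography}{10}

\bibitem{EF}
Ek, D., Forsgren, A.: An optimization derivation of the method of conjugate
gradients. arXiv:2011.02337 (2020)

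\bibitem{HS}
Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear
systems. J. Res. Nat. Bur. Standards 49, 409--436 (1952)

\bibitem{MVZ}
Mishra, N., Vond\v{r}ejc, J., Zeman, J.: A comparative study on low-memory
iterative solvers for FFT-based homogenization of periodic media. J. Comput.
Phys. 321, 151--168 (2016), arXiv:1508.02045

\bibitem{MS}
Moulinec, H., Suquet, P.: A fast numerical method for computing the linear and
nonlinear mechanical properties of composites. C. R. Acad. Sci. Paris,
S\'er.~II 318, 1417--1423 (1994)

\bibitem{Saad}
Saad, Y.: Iterative Methods for Sparse Linear Systems, 2nd edn. SIAM,
Philadelphia (2003)

\bibitem{Schneider}
Schneider, M.: Lippmann-Schwinger solvers for the computational homogenization
of materials with pores. Int. J. Numer. Methods Eng. (2020),
doi:10.1002/nme.6508

\bibitem{VZM11}
Vond\v{r}ejc, J., Zeman, J., Marek, I.: Analysis of a Fast Fourier Transform
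based method for modeling of heterogeneous materials. arXiv:1107.4830 (2011)

\bibitem{VZM14}
Vond\v{r}ejc, J., Zeman, J., Marek, I.: An FFT-based Galerkin method for
homogenization of periodic media. Comput. Math. Appl. 68, 156--173 (2014),
arXiv:1311.0089

\bibitem{VZM15}
Vond\v{r}ejc, J., Zeman, J., Marek, I.: Guaranteed upper-lower bounds on
homogenized properties by FFT-based Galerkin method. Comput. Methods Appl.
Mech. Eng. 297, 258--291 (2015), arXiv:1404.3614

\bibitem{ZVNM}
Zeman, J., Vond\v{r}ejc, J., Nov\'ak, J., Marek, I.: Accelerating a FFT-based
solver for numerical homogenization of periodic media by conjugate gradients.
J. Comput. Phys. 229, 8065--8071 (2010), arXiv:1004.1122

\end{thebibliography}

\end{document}
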